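# The Rate-Distortion-Perception Tradeoff: A Proof from One Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

A compression scheme whose outputs must be distributed like the source generally pays for this in rate or in distortion. Blau & Michaeli (2019) made this precise by showing that the rate-distortion-perception function is monotone and, under mild assumptions, convex and different from Shannon's function at perfect perceptual quality. In this paper, we give a direct proof of their theorem from the definition of mutual information and the inequality $\log t\le t-1$. The proof never uses an optimal encoder or decoder, so it applies to arbitrary alphabets and unbounded distortions, whether or not any minimum is attained. It also gives an explicit interval on which the two curves differ, and an explicit lower bound on the gap. We illustrate it on Bernoulli and Gaussian sources.

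## 1. Introduction

Rate-distortion theory judges a reconstruction by its closeness to the input. For images and audio, one also wants the reconstruction to resemble a natural signal. Blau & Michaeli (2019) captured both demands in a function $R(D,P)$, the least information rate compatible with distortion $D$ and perception index $P$. Their main theorem says that $R$ is monotone, that it is convex, and that $R(\cdot,0)\neq R(\cdot,\infty)$. The last property is the tradeoff itself.

Their proof of that property is by contradiction. It supposes that the two curves coincide, and infers that an unconstrained optimum has perfect perceptual quality. It then sets up a second optimization problem at rate zero, characterizes the supports of its solutions, and compares them with the support of the source. These steps presuppose that the optima exist.

In this paper, we keep their idea of looking at rate zero, and drop all of these steps. What remains is that *some constant output has lower distortion than an independent sample of the source*. At any distortion level between the two, the unconstrained rate is zero, while one substitution into an elementary inequality shows that the constrained rate is positive. A second substitution into the same inequality gives convexity. The inequality is well known, and we prove it in three lines.

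## 2. Background

### 2.1 Rate-Distortion Theory

Let $\hat{\mathcal X}$ be any measurable space, and let the source $X\sim p_X$ take values in a measurable subset $\mathcal X\subseteq\hat{\mathcal X}$. A *channel* $W=p_{\hat X|X}$ produces a reconstruction $\hat X\in\hat{\mathcal X}$. Its distortion is $\mathbb E[\Delta(X,\hat X)]$, where $\Delta:\mathcal X\times\hat{\mathcal X}\to[0,\infty)$ is measurable. Its rate, in nats, is the mutual information

$$
I(W)=I(X,\hat X)=\mathbb E[\log f(X,\hat X)],\qquad f=\frac{dp_{X,\hat X}}{d(p_X\otimes p_{\hat X})},
\tag{1}
$$

with $I(W)=\infty$ if the density $f$ does not exist. The negative part of $\log f(X,\hat X)$ is always integrable, because $t\log t\ge -1/e$.

Throughout, $X'$ denotes a copy of the source that is independent of $(X,\hat X)$. Thus $(X',\hat X)$ has law $p_X\otimes p_{\hat X}$.

### 2.2 Perceptual Quality

Following Blau & Michaeli (2018), the perception index of a channel is $d(p_X,p_{\hat X})$. Here $d$ is any divergence, meaning that $d(p,q)\in[0,\infty]$ vanishes exactly when $p=q$. Perfect perceptual quality therefore means $p_{\hat X}=p_X$.

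## 3. The Rate-Distortion-Perception Tradeoff

**Definition 1** (Blau & Michaeli, 2019). For $D\in[0,\infty)$ and $P\in[0,\infty]$,

$$
R(D,P)=\inf\big\{I(W):\ \mathbb E[\Delta(X,\hat X)]\le D,\ \ d(p_X,p_{\hat X})\le P\big\},
\tag{2}
$$

with $\inf\emptyset=\infty$. We call a channel that meets both constraints *feasible* for $(D,P)$.

The original definition has a minimum in place of the infimum. The two agree whenever the minimum exists.

Let $k(z)=\mathbb E[\Delta(X,z)]$ be the distortion of the constant output $z$, and put

$$
D_{\rm const}=\inf_{z\in\hat{\mathcal X}}k(z),\qquad
D_{\rm ind}=\mathbb E[k(X)]=\mathbb E[\Delta(X',X)].
\tag{3}
$$

The second number, possibly infinite, is the distortion of an independent sample of the source.

### 3.1 Bernoulli Source

The mechanism is already visible for $X\sim\mathrm{Bern}(p)$ with $0<p<\tfrac12$ and the Hamming distortion. Always outputting $0$ takes no rate and has distortion $D_{\rm const}=p$. A zero-rate output with perfect perceptual quality is an independent $\mathrm{Bern}(p)$ bit, whose distortion is $D_{\rm ind}=2p(1-p)>p$. Between these two levels, perfect perceptual quality requires a positive rate, although Shannon's function is zero. Neither curve has to be computed.

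### 3.2 Theoretical Properties

We use the assumptions of Blau & Michaeli.

**A1** The divergence $d$ is convex in its second argument.

**A2** The function $k$ is not minimal throughout the support of the source, in the sense that $\Pr\big(k(X)>\inf_z k(z)\big)>0$.

This is the weaker of their two versions of A2, the one given in their footnote. It holds in particular when $k(X)$ is not almost surely constant, which is their main version. Section 4.2 discusses the meaning of "support" for continuous sources.

**Theorem 1** (Blau & Michaeli, 2019). *The following hold.*

1. *$R(D,P)$ is non-increasing in each argument.*
2. *Under A1, $R$ is jointly convex.*
3. *Under A2, $R(\cdot,0)\ne R(\cdot,\infty)$.*

We prove property 3 in a sharper form: under A2, the interval $(D_{\rm const},D_{\rm ind})$ is nonempty, and $R(D,\infty)=0<R(D,0)$ throughout it.

If the minimum in (2) is attained, as the original statement takes for granted, this needs only three sentences.

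> By A2, the mean of $k(X)$ exceeds the infimum of $k$, so we can take $D\in(D_{\rm const},D_{\rm ind})$. Some constant output has distortion below $D$, so $R(D,\infty)=0$. A zero-rate output with law $p_X$ is an independent copy of $X$ and has distortion $D_{\rm ind}>D$, so $R(D,0)>0$.

The full proof, in Appendix A, does not assume attainment. It replaces the third sentence by the bound

$$
R(D,0)\ \ge\ \mathbb E\big[1-e^{-s\Delta(X',X)}\big]-sD\qquad(s>0),
\tag{4}
$$

whose right side vanishes at $s=0$ and has slope $D_{\rm ind}-D$ there.

Blau & Michaeli also bound the gap from above in the squared-error case. For completeness, Appendix B proves this bound too, again without an optimal channel.

**Theorem 2** (Blau & Michaeli, 2019). *If the alphabets are Borel subsets of $\mathbb R^n$ and $\Delta(x,\hat x)=\|x-\hat x\|^2$, then $R(D,0)\le R(\tfrac12D,\infty)$.*

## 4. Illustration

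Nothing in this section is needed for the proofs.

### 4.1 Squared-Error Distortion

Let $X\sim\mathcal N(0,1)$. Then $k(z)=1+z^2$, so $D_{\rm const}=1$ and $D_{\rm ind}=2$. The right side of (4) is $1-(1+4s)^{-1/2}-sD$. For $0<D<2$, put $t=(D/2)^{1/3}$ and $s=(t^{-2}-1)/4$. This gives

$$
R(D,0)\ge\tfrac12(1-t)^2(2+t)>0 .
$$

The exact value is $-\tfrac12\log(D-D^2/4)$ for $D<2$, and zero for $D\ge2$ (Li et al., 2011). So the bound is not tight, but it finds the exact point at which the rate vanishes.

Now delete the point $0$ from both alphabets. Then $k$ has no minimizer, and the zero-rate problem used in the original proof has no solution. The calculation above is unchanged.

### 4.2 General Distortion Measures

For a discrete source, A2 says that $k(x)>\inf k$ at some $x$ with $p_X(x)>0$. On a separable metric space, it agrees with the reading in terms of the topological support whenever $\Delta(x,\cdot)$ is lower semicontinuous. Indeed, Fatou's lemma then shows that $\{k>\inf k\}$ is open, and an open set has positive probability exactly when it meets the support.

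For a merely measurable distortion, null sets must be ignored, or property 3 would be false. Let $X$ be uniform on $[0,1]$, and take the Hamming distortion, doubled when the output is $0$. Then $k(0)=2$ and $k=1$ elsewhere. The diagonal is null under $p_X\otimes p_{\hat X}$, so every finite-rate channel has distortion at least $1$. An independent copy attains this value. Hence both curves equal $\infty$ for $D<1$ and $0$ for $D\ge1$.

### 4.3 Related Work

The closest work is that of Blau & Michaeli (2019). Both theorems, the function $k$, and the idea of examining rate zero are theirs. Earlier, Li et al. (2011) proved monotonicity and convexity for $P=0$, and explained the Gaussian gap by comparing the mean with an independent sample. Chen et al. (2022) study the infimum formulation (2) on Polish alphabets. Chen & Khisti (2026) and Stavrou et al. (2026) survey the subject. We know of no general proof of property 3 other than the original, and it is for this property that we claim a simplification.

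Our tools are standard. Lemma 1 below is the variational bound of Nguyen et al. (2010), a relative of the Donsker–Varadhan bound (see Poole et al., 2019). The test function $e^{-s\Delta}$ is familiar from classical lower bounds on rate-distortion functions (Berger, 1971). The monotonicity argument and the mixing of channels are the usual ones (Cover & Thomas, 2006), and deducing convexity of information from a variational formula is a textbook device (Polyanskiy & Wu, 2025).

The posterior sampling behind Theorem 2 appears in Li et al. (2011) and Blau & Michaeli (2018; 2019), and was developed further by Yan et al. (2021), Zhang et al. (2021) and Chen et al. (2022). We claim no novelty for it.

## 5. Conclusion

Without a perception constraint, the rate is zero as soon as a constant output is accurate enough. With perfect perceptual quality, it stays positive until an independent sample is accurate enough. The first threshold is the infimum of $k$ and the second is its mean, and A2 says precisely that these differ. One elementary inequality makes this comparison rigorous on any alphabet, and yields convexity as well.

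---

# Supplementary Material

## A. Proof of Theorem 1

For a channel $W$ and a measurable $g:\mathcal X\times\hat{\mathcal X}\to[0,\infty)$ with $\mathbb E[g(X',\hat X)]<\infty$, write

$$
L_g(W)=\mathbb E[\log g(X,\hat X)]+1-\mathbb E[g(X',\hat X)].
$$

If $W$ has density $f$ as in (1), then $\mathbb E[f(X',\hat X)]=1$, so $L_f(W)=I(W)$.

**Lemma 1.** *If $I(W)<\infty$, then $L_g(W)\le I(W)$.*

*Proof.* Almost surely $f(X,\hat X)>0$. At the point $(X,\hat X)$, the inequality $\log t\le t-1$ therefore gives

$$
\log g\le\log f+g/f-1 .
$$

Take expectations, using $\mathbb E[(g/f)(X,\hat X)]=\mathbb E[(g\mathbf 1_{f>0})(X',\hat X)]\le\mathbb E[g(X',\hat X)]$. ∎

The right side of the last display is integrable, so $L_g(W)$ is well defined in $[-\infty,\infty)$. The choice $g=1$ shows that $I(W)\ge0$.

**Monotonicity.** A channel that is feasible for $(D,P)$ stays feasible when $D$ or $P$ increases.

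**Convexity.** Assume A1. Let $\lambda_1,\lambda_2>0$ sum to one, and let $W_i$ be any finite-rate channel feasible for $(D_i,P_i)$. If there is none for some $i$, then $R(D_i,P_i)=\infty$ and there is nothing to prove.

Put $W=\lambda_1W_1+\lambda_2W_2$. The laws of $(X,\hat X)$ and $(X',\hat X)$ under $W$ are the corresponding mixtures of their laws under $W_1$ and $W_2$. Hence, by A1, $W$ is feasible for $\sum_i\lambda_i(D_i,P_i)$. Absolute continuity passes to these mixtures, so $W$ has a density $f$ as in (1). Lemma 1 with $g=f$ gives

$$
R\Big(\sum_i\lambda_i(D_i,P_i)\Big)\le I(W)=L_f(W)=\sum_i\lambda_iL_f(W_i)\le\sum_i\lambda_iI(W_i).
$$

The expectations may be split because $f(X',\hat X)$ and the negative part of $\log f(X,\hat X)$ are integrable under $W$, and hence under each $W_i$. Now take the infimum over $W_1$ and $W_2$.

**Dependence on the perceptual quality.** Assume A2. Then $k(X)\ge D_{\rm const}$ always, and strictly with positive probability, so $D_{\rm const}<D_{\rm ind}$. Fix any $D$ strictly between them. Some constant output has distortion below $D$, and it has rate zero. Hence $R(D,\infty)=0$.

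Let $W$ be any finite-rate channel feasible for $(D,0)$. Then $p_{\hat X}=p_X$, so $(X',\hat X)$ has the law of $(X',X)$. For $s>0$, Lemma 1 with $g=e^{-s\Delta}$ gives

$$
I(W)\ \ge\ -sD+1-\mathbb E\big[e^{-s\Delta(X',X)}\big]
\ =\ s\left(\mathbb E\!\left[\frac{1-e^{-s\Delta(X',X)}}{s}\right]-D\right).
$$

The right side does not depend on $W$, which proves (4). As $s\downarrow0$, the fraction increases to $\Delta(X',X)$. By monotone convergence, its mean tends to $D_{\rm ind}>D$. The right side is therefore positive for small $s$, and $R(D,0)>0=R(D,\infty)$. ∎

## B. Proof of Theorem 2

Here we use the data-processing inequality: if $X\to\hat X\to\tilde X$ is a Markov chain, then $I(X,\tilde X)\le I(X,\hat X)$ (Polyanskiy & Wu, 2025).

Take any channel with $\mathbb E\|X-\hat X\|^2\le D/2$. Given $\hat X$, draw $\tilde X$ from $p_{X|\hat X}$, conditionally independently of $X$. Then $\tilde X$ has law $p_X$, and $I(X,\tilde X)\le I(X,\hat X)$.

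The errors $U=X-\hat X$ and $V=\tilde X-\hat X$ are square integrable, and they are independent and identically distributed given $\hat X$. Therefore

$$
\mathbb E\|X-\tilde X\|^2=\mathbb E\|U-V\|^2
=2\,\mathbb E\|U\|^2-2\,\mathbb E\big\|\mathbb E[U\mid\hat X]\big\|^2\le D .
$$

So the channel from $X$ to $\tilde X$ is feasible for $(D,0)$, and $R(D,0)\le I(X,\hat X)$. Taking the infimum over the initial channel gives $R(D,0)\le R(\tfrac12D,\infty)$. ∎
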